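\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TC}{\mathsf{TC}^{0}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Norm}{\mathrm{Norm}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

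\title{What Infinite-Width Transformers Can Learn:\\ A Characterization via Circuit Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinitely wide networks with standard Gaussian weights are usually Gaussian processes, and Bayesian inference with them is a kernel method. Transformers with finitely many heads and $1/\sqrt n$-scaled attention are an exception, but it has been unclear how much their non-Gaussian limit gains in learning power. We characterize the Boolean functions that this limit learns. At constant depth and polynomial sequence length, with blank padding allowed, its posterior learns a function from polynomially many examples under every input distribution if and only if the function is in $\TC$. At polynomial depth with ReLU activation, the class is exactly $\Ppoly$. A single head suffices. The main step is an Occam inequality for the standard initialization: a function with a circuit of size $S$ has prior probability at least $\exp(-\poly(S,L,H,\log s))$ in every infinitely wide Transformer whose depth $L$ and sequence length $s$ accommodate the circuit, where $H$ is the number of heads. The non-Gaussianity is essential. A three-layer Transformer learns all parities of $d$ bits from polynomially many examples if and only if it has polynomially many heads, and the Gaussian limits need $\Omega(2^d)$ examples.
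\end{abstract}

\section{Introduction}

The infinite-width limit turns a randomly initialized network into an explicit prior over functions. For perceptrons, convolutional networks and recurrent networks, this prior is a Gaussian process \cite{Nea96,Lee18,Yan19}. Its kernel is fixed before any data are seen, so the limit loses the ability of finite networks to adapt their representation \cite{Ait20}. The loss can be exponential: no fixed kernel learns all parities from polynomially many examples \cite{DM20,KMS20}.

Attention behaves differently. It has a Gaussian limit when the scores are scaled by $1/n$ \cite{Yan19} or when the number of heads diverges \cite{Hro20}. With the usual $1/\sqrt n$-scaling and finitely many heads, Sakai, Karakida and Imaizumi \cite{SKI25} showed that the scores of a single layer stay random and that its output is only conditionally Gaussian. Zhu and Li \cite{ZL27a} extended this description to deep Transformers. Sakai et al.\ argued that the non-Gaussianity should matter for learning. The limit theorems do not say whether it is a mild correction to a kernel method or changes what can be learned.

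In this study, we answer this question for Bayesian learning. We use an ordinary pre-norm Transformer whose weights are all independent Gaussians with the standard variances. Its infinite-width limit turns out to learn, from polynomially many examples, everything that polynomial-size circuits of comparable depth can express, and nothing else.

Our contributions are the following.
\begin{itemize}
\item \textit{Exact characterization}: The learnable functions form the class $\TC$ at constant depth and, for ReLU, the class $\Ppoly$ at polynomial depth. They are also exactly the functions with prior probability at least $e^{-\poly(d)}$ (Theorem~\ref{thm:main}).
\item \textit{Occam inequality at infinite width}: We bound the prior probability of a function from below in terms of its circuit size. The exponent is polynomial in the depth and the number of heads, and polylogarithmic in the sequence length (Theorem~\ref{thm:mass}). It gives fast rates for noiseless labels and a regret bound for arbitrary labels. These guarantees transfer to all sufficiently large finite widths.
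\item \textit{Exponential separation from Gaussian limits}: Three layers and one head learn all parities from polynomially many examples. The number of examples needed grows as a power of the number of heads until it reaches order $2^d$ (Theorem~\ref{thm:heads}).
\end{itemize}

\subsection{Related Works}

The closest works are \cite{SKI25} and \cite{ZL27a}, which identify the limiting distribution that we study. Convergence rates for Tensor Programs, including attention with $1/n$-scaling, are given in \cite{AMT26}. Feature learning under gradient descent with $1/\sqrt n$-scaling is obtained in \cite{ZL27b} by shrinking the queries and keys, whereas we keep the standard variances. Davidovich and Ringel \cite{DR26} study the computational complexity of the tasks that infinite Transformers capture, starting from kernel predictors. Lavie et al.\ \cite{Lav26} give a Bayesian theory of the emergence of a copy head. That finite bottlenecks preserve non-Gaussianity and feature learning in wide perceptrons is known from \cite{APH20,Ait20,Lit21}, and attention scores play a similar role here. To our knowledge, none of these works characterizes the functions that are learnable in the limit.

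The idea that random networks favor simple functions, in analogy with the coding theorem of algorithmic information theory, was put forward in \cite{VCL19}. Buzaglo et al.\ \cite{Buz24} proved that random interpolating networks generalize when a narrow teacher exists, and Rizvi-Martel et al.\ \cite{Riz26} extended the argument to Transformers with quantized weights. Their bounds count the weights that must be fixed, and they grow with the width of the student. Our bound holds at infinite width and has a converse. It is consistent with the bias of random Transformers towards low sensitivity \cite{Kov26}: a function of probability $e^{-\poly(d)}$ is very unlikely at initialization, but polynomially many examples can single it out.

The expressive power of finite Transformers is well understood. At constant depth they can be simulated in $\TC$ \cite{MS23}, and with polynomially many padding tokens they express all of $\TC$ \cite{MS25,LK25}. We borrow from these works the use of padding tokens as workspace, with one token per gate. Their constructions choose every weight, which says little about a prior with infinitely many random weights. Our task is to control all the directions that a construction does not use, at a polynomial cost in log-probability.

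\section{Preliminary}

\subsection{Notation and Setup of Transformers}\label{sec:setup}

We write $n$ for the width, $L$ for the number of layers, $H$ for the number of heads, and $s$ for the sequence length. We put $[k]=\{1,\dots,k\}$, and $\|\cdot\|_{\max}$ denotes the largest absolute entry.

\paragraph{Input}
An input $x\in\{0,1\}^d$, $d\ge1$, is written on positions $0,\dots,s-1$, where $s\ge d+1$. The token $\hat x_i$ at position $i$ is $x_i$ for $i\in[d]$ and the blank symbol $\circ$ otherwise. Under full attention, every position is \emph{visible} from $i$. Under causal attention, the visible positions are $j\le i$. Our results hold in both cases unless stated otherwise.

\paragraph{Architecture}
Let $\phi:\R\to\R$ be $\Lambda$-Lipschitz with $|\phi(0)|\le\Lambda$. Examples are ReLU, GELU and $\phi=0$. Fix a rational $\epsilon_0\in(0,1]$. The residual stream starts at $h_i^0=e_i+v_{\hat x_i}\in\R^n$, the sum of a position embedding and a token embedding. For every $\ell\in\{0,\frac12,1,\dots,L\}$, put $u_i^\ell=h_i^\ell/(\|h_i^\ell\|^2/n+\epsilon_0)^{1/2}$. Layer $\ell\in[L]$ computes the scores
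\[
p_{ij}^{\ell,a}=\frac1{\sqrt n}(W^{Q,\ell,a}u_i^{\ell-1})^\top(W^{K,\ell,a}u_j^{\ell-1})\qquad(a\in[H]).
\]
The row $A_{i\cdot}^{\ell,a}$ is the softmax of $p_{i\cdot}^{\ell,a}$ over the positions visible from $i$, and is zero elsewhere. The stream is updated by
\[
h_i^{\ell-1/2}=h_i^{\ell-1}+\frac1{\sqrt H}\sum_{a=1}^H W^{O,\ell,a}\sum_jA_{ij}^{\ell,a}W^{V,\ell,a}u_j^{\ell-1},
\qquad
h_i^{\ell}=h_i^{\ell-1/2}+W^{2,\ell}\phi(W^{1,\ell}u_i^{\ell-1/2}).
\]
The output is $F_n(x)=(w^{\rm out})^\top u_{s-1}^L/\sqrt n$.

\paragraph{Weight initialization}
All parameters are independent. The matrices are $n\times n$ with $\mathcal N(0,1/n)$ entries. The embeddings and $w^{\rm out}$ have $\mathcal N(0,1)$ entries. Throughout, $C$ denotes a constant that depends only on $\Lambda$ and $\epsilon_0$ and may change from line to line.

\subsection{Bayesian Learning and Circuits}

Let $F$ be a random real function on $\{0,1\}^d$, regarded as a prior, and let $\sigma(z)=1/(1+e^{-z})$. The \emph{evidence} of a data set $\cD=((x^t,y^t))_{t\in[N]}$ with labels $y^t\in\{\pm1\}$ is
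\[
Z(\cD)=\E\prod_{t=1}^N\sigma\big(y^tF(x^t)\big).
\]
The posterior is the prior reweighted by this product. If $\cD_t$ consists of the first $t$ examples, then $Z(\cD_t)/Z(\cD_{t-1})$ is the probability that the posterior given $\cD_{t-1}$ assigns to the next label.

Let $f:\{0,1\}^d\to\{\pm1\}$, draw the $x^t$ independently from a distribution $\mu$, and set $y^t=f(x^t)$. The average cross-entropy of the first $N$ predictions, each made on a fresh example, is
\[
\cL_N(f,\mu)=-\frac1N\,\E\log Z(\cD).
\]
Random guessing has loss $\log2\approx0.69$. We define the \emph{sample complexity} and the \emph{prior cost} of $f$ by
\[
N_*(f)=\min\Big\{N\ge1:\sup_\mu\cL_N(f,\mu)\le\tfrac12\Big\},
\qquad
\cK(f)=-\log\Prob\big(f(x)F(x)\ge1\text{ for all }x\big).
\]
Since $Z(\cD)\ge e^{-\cK(f)}\sigma(1)^N$ and $-\log\sigma(1)<1/3$, we have
\begin{equation}\label{eq:NK}
N_*(f)\le6\cK(f)+1.
\end{equation}

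A \emph{threshold circuit} has gates $1\{\sum_jw_jb_j\ge w_0\}$ with integer coefficients. Its size is the sum of $d$, the number of gates, and the absolute values of all coefficients. It computes $f$ if its output gate equals $(1+f)/2$. Families $(f_d)_{d\ge1}$ with threshold circuits of polynomial size form the class $\Ppoly$. Those whose circuits also have constant depth form the (nonuniform) class $\TC$.

\section{Main Theorem}

\subsection{Limiting Distribution}

We describe the limit in feature space. An \emph{isonormal process} on a separable Hilbert space $\cH$ is a centered Gaussian family $G(v)$, $v\in\cH$, with $\E G(v)G(v')=\ip v{v'}$. We define a deterministic map $\Phi$ from $\cH$ to a separable $L^2$ space by $\Phi(u)=\phi(G'(u))$, where $G'$ is an isonormal process on an auxiliary probability space. We also put $\Norm(h)=h/(\|h\|^2+\epsilon_0)^{1/2}$.

\begin{definition}[Infinite-Width Transformer]\label{def:limit}
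Let $\cH_0$ have the orthonormal basis $e_0,\dots,e_{s-1},v_0,v_1,v_\circ$. Put $h_i^0=e_i+v_{\hat x_i}$, and always write $u_i^\ell=\Norm(h_i^\ell)$.
\begin{enumerate}
\item[(i)] Let $\cH_{\ell-1/2}$ be the orthogonal sum of $\cH_{\ell-1}$ and $H$ new copies of it, and let $\iota^{\ell,a}$ be the isometry onto the $a$-th new copy. With $G^{\ell,a}$ isonormal on $\cH_{\ell-1}\otimes\cH_{\ell-1}$, set
\[
p_{ij}^{\ell,a}=G^{\ell,a}(u_i^{\ell-1}\otimes u_j^{\ell-1}),
\qquad
h_i^{\ell-1/2}=h_i^{\ell-1}+\frac1{\sqrt H}\sum_{a=1}^H\iota^{\ell,a}\sum_jA_{ij}^{\ell,a}u_j^{\ell-1},
\]
where $A^{\ell,a}$ is the masked softmax of $p^{\ell,a}$.
\item[(ii)] Let $\cH_\ell$ be the orthogonal sum of $\cH_{\ell-1/2}$ and the target space of $\Phi$. Set $h_i^\ell=h_i^{\ell-1/2}+\Phi(u_i^{\ell-1/2})$.
\item[(iii)] With $G^{\rm out}$ isonormal on $\cH_L$, set $F(x)=G^{\rm out}(u_{s-1}^L)$.
\end{enumerate}
The processes $G^{\ell,a}$ and $G^{\rm out}$ are independent and are shared by all inputs $x$.
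\end{definition}

Each process is evaluated at vectors that are independent of it, so its series in an orthonormal basis defines these values almost surely. Definition~\ref{def:limit} restates the conditionally Gaussian limit of \cite{SKI25,ZL27a}, and Proposition~\ref{prop:width} contains a proof that $F_n\to F$ in distribution. Every sublayer writes into new orthogonal directions, as in the disentangled Transformers of \cite{FWC23,NDL24}. From now on, $Z$, $\cL_N$, $N_*$ and $\cK$ refer to this prior $F$.

\subsection{Statement}

\begin{theorem}[Characterization]\label{thm:main}
Let $H=H(d)\ge1$ be polynomially bounded. Call a sequence of architectures admissible if $L$ is constant and $s\le\poly(d)$. For a family $(f_d)$ of Boolean functions, the following are equivalent.
\begin{enumerate}
\item[(i)] The family belongs to $\TC$.
\item[(ii)] For some admissible sequence, $\cK(f_d)\le\poly(d)$.
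\item[(iii)] For some admissible sequence, $\sup_\mu\cL_N(f_d,\mu)\le\poly(d,\log N)/N$ for all $N$.
\item[(iv)] For some admissible sequence, $N_*(f_d)\le\poly(d)$.
\end{enumerate}
If $\phi$ is ReLU and admissible sequences may have $L\le\poly(d)$, the same equivalence holds with $\Ppoly$ in place of $\TC$.
\end{theorem}

The theorem follows from two quantitative results. The first one shows that a single architecture serves all circuits that fit into it. We state it for a model of computation that has real outputs and may reuse positions.

\begin{definition}[Layered Circuit]\label{def:layered}
Let $[d]\cup\{s-1\}\subset I\subset[s-1]$ with $|I|\le S$. A layered circuit of size $S$ and depth $D$ on $I$ computes the bits $b_i^0=1\{\hat x_i=1\}$ and
\[
b_i^t=1\{z_i^t>0\},\qquad z_i^t=w_{i0}^t+\sum_{j\in I}w_{ij}^tb_j^{t-1}\qquad(i\in I,\ t\in[D]).
\]
We require $|z_i^t|\ge1$ on all inputs, $\sum_{j\ge0}|w_{ij}^t|\le S$, and $w_{ij}^t=0$ unless $j$ is visible from $i$. The output is $g(x)=c_0+\sum_{j\in I}c_jb_j^D$, where $\sum_{j\ge0}|c_j|\le S$. We let $R$ be the maximum over $i\in I$ of the number of values taken by $(b_i^0,\dots,b_i^D)$ as $x$ varies.
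\end{definition}

A threshold circuit of size $S<s$ and depth $D$ gives a layered circuit of size $3S$ and depth $D$ with $R\le2$. To see this, place the gates on blank positions in topological order, with the output gate at $s-1$. A gate of depth $t$ is evaluated at time $t$ by $z=2(\sum_jw_jb_j-w_0)+1$. In all other cases a position keeps its bit by $z=2b_i-1$.

\begin{theorem}[Occam Inequality]\label{thm:mass}
Let $g$ be the output of a layered circuit with parameters $S,D,R$. Suppose $L\ge2D+1$, and put $M=SLH\log(4s)$. Then, for all $\epsilon\in(0,1]$,
\[
\Prob\Big(\max_{x\in\{0,1\}^d}|F(x)-g(x)|\le\epsilon\Big)\ge\exp\big(-R^2M^C\epsilon^{-3}\big).
\]
In particular, if $f$ has a threshold circuit of size $S<s$ and depth $D\le(L-1)/2$, then
\[
\cK(f)\le\big(SLH\log(4s)\big)^C.
\]
\end{theorem}

The second claim is the case $g=2f$, $\epsilon=1$ of the first.

\begin{corollary}[Learning]\label{cor:learn}
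\emph{(a)} Let $f$ have a threshold circuit of size $S<s$ and depth $D\le(L-1)/2$. For every $\mu$ and $N$,
\[
\cL_N(f,\mu)\le\frac{\big(SLH\log(4s)\log(4N)\big)^C}{N}.
\]
The same bound holds for the probability that a label drawn from the posterior predictive distribution after $N$ examples is wrong on a fresh input.

\emph{(b)} Under the assumptions of Theorem~\ref{thm:mass}, every data set with $N$ examples and arbitrary labels satisfies
\[
-\log Z(\cD)\le-\sum_{t=1}^N\log\sigma\big(y^tg(x^t)\big)+R^2M^CN^{3/4}.
\]
\end{corollary}

The second result is the converse. It does not follow from the simulation of finite Transformers by circuits alone, because a sample of $F$ is specified by infinitely many Gaussian variables.

\begin{theorem}[Converse]\label{thm:converse}
Suppose $N=N_*(f)$ is finite.
\begin{enumerate}
\item[(a)] The function $f$ has a threshold circuit of depth at most $CL$ and size at most $(sHLN)^{CL^2}$.
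\item[(b)] If $\phi$ is ReLU, then $f$ also has a threshold circuit of size at most $(sHLN)^C$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i), with circuits of size at most $S$ and depth at most $D$, and take $s=S+1$ and $L=2D+1$. Theorem~\ref{thm:mass} gives (ii), and Corollary~\ref{cor:learn} gives (iii). Statement (iv) follows from (ii) by Eq.~\eqref{eq:NK}, and from (iii) directly. Theorem~\ref{thm:converse} shows that (iv) implies (i).
\end{proof}

\begin{example}[Parities]\label{eg:parity}
For $J\subset[d]$, let $\chi_J(x)=(-1)^{\sum_{j\in J}x_j}$. Take full attention and $s=d+1$, so that there is no padding after the input. The bits
\[
b_i^1=1\Big\{2\sum_{j\in J}x_j-2i+1>0\Big\}\qquad(i\in[d])
\]
satisfy $\chi_J=1+2\sum_i(-1)^ib_i^1$. Hence $2\chi_J$ has a layered circuit with $D=1$, $S=4d+2$ and $R\le4$. For $L=3$, we obtain $\cK(\chi_J)\le(2dH)^C$ for all $2^d$ sets $J$.
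\end{example}

\begin{remark}
These results concern the number of examples. At finite width, the posterior is the Gibbs measure of the cross-entropy loss with weight decay, which is the equilibrium targeted by Langevin training. We make no claim about the time needed to reach it. Under standard cryptographic assumptions, $\TC$ contains pseudorandom functions \cite{NR04}, so no polynomial-time method can match Corollary~\ref{cor:learn} in general.
\end{remark}

\section{Proof Sketch of Theorems~\ref{thm:mass} and~\ref{thm:converse}}

To prove Theorem~\ref{thm:mass}, we add a deterministic tensor to each Gaussian process and then require the remaining noise to be small. This is the usual way to bound the mass of a Gaussian prior \cite{VZ08}. The difficulty lies in the noise. The scores are random functions of $2^d$ inputs, and the feed-forward blocks can make the corresponding features linearly independent. Constraining each score separately would give a doubly exponentially small probability.

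We avoid this by sending information at a small amplitude $\delta$. Position $0$ serves as an attention sink, a pattern also observed in trained models \cite{Xia24}. Two kinds of layers alternate.
\begin{itemize}
\item In a \emph{read layer}, a position puts almost all of its attention on the sink. It puts weight about $\delta$ on every position whose bit is $1$, and about $\delta^2$ on every position whose bit is $0$. Its stream then records all bits, but changes only by $O(S\delta)$ when they change.
\item In a \emph{gate layer}, a tensor of norm about $1/\delta$ amplifies this record. The position attends to itself if its gate fires, and to the sink otherwise. The softmax saturates, so noise of ordinary size does no harm.
\end{itemize}
As a result, the stream at each position of the circuit stays close to one of $R$ deterministic vectors. The noise needs to be small only on polynomially many tensors. Pre-normalization makes layer $\ell$ expand errors by a factor $1+O(1/\ell)$, so an inverse polynomial $\delta$ suffices at any depth.

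For Theorem~\ref{thm:converse}, we do not approximate $F$ on the whole cube. The loss $\cL_N$ involves only $N$ inputs at a time, and on these the limit is a Markov chain of $Ns\times Ns$ Gram matrices. We approximate this chain well enough to preserve the evidence, either by a finite network or by a finite-precision algorithm. A small loss then yields, for each $\mu$, one small circuit that predicts $f$ better than chance. The minimax theorem combines $O(d)$ such circuits into one that is correct everywhere. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Discussion}

\subsection{Effect of Finite Width}

The events behind our results have exponentially small prior probability. We therefore compare finite and infinite width in relative error. Let $Z_n$ be the evidence under the prior $F_n$.

\begin{proposition}\label{prop:width}
Let $\epsilon\in(0,1]$ and $n\ge(sHLN/\epsilon)^{CL}$. Then every data set with $N$ examples satisfies
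\[
|\log Z_n(\cD)-\log Z(\cD)|\le\epsilon.
\]
Moreover, $F_n\to F$ in distribution as $n\to\infty$.
\end{proposition}

The loss $\cL_N$ and the predictive probabilities are functions of the evidence. At constant depth, Corollary~\ref{cor:learn} thus holds for every width above a polynomial in $s$, $H$ and $N$, and its bounds do not deteriorate as the width grows further.

\subsection{Number of Heads and Gaussian Limits}

Unlike width, heads do have a statistical cost. As their number grows, the random kernel concentrates and the data can no longer move it.

\begin{theorem}\label{thm:heads}
Let $\mu$ be uniform on $\{0,1\}^d$, let $J$ be a uniformly random subset of $[d]$, and let $N\le2^{d-2}$.
\begin{enumerate}
\item[(a)] If $H\ge C^LN^3\log(4s)$, then $\E_J\cL_N(\chi_J,\mu)>1/2$.
\item[(b)] If $F$ is replaced by any centered Gaussian process with variances at most $v$, where $v\ge1$, then $\E_J\cL_N(\chi_J,\mu)>1/(2v)$.
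\end{enumerate}
\end{theorem}

Part (b) adapts the familiar lower bound for kernels \cite{DM20,KMS20} to our loss. With $v=1$, it covers both the infinite-head limit and the $1/n$-scaling limit of our architecture, at any depth and sequence length.

Consider the three-layer model of Example~\ref{eg:parity}. Let $N_{\rm par}$ be the least $N$ such that $\cL_N(\chi_J,\mu)\le1/2$ for all $J$ and all $\mu$. Then
\[
\min\Big\{2^{d-2},\ \Big(\frac{H}{C\log(8d)}\Big)^{1/3}\Big\}\le N_{\rm par}\le(2dH)^C.
\]
Hence $N_{\rm par}$ is polynomial in $d$ if and only if $H$ is.

\section{Conclusion}

We characterized the Boolean functions that an infinitely wide Transformer with standard initialization learns by Bayesian inference from polynomially many examples. They form $\TC$ at constant depth and, for ReLU, $\Ppoly$ at polynomial depth. The random scores found in \cite{SKI25} thus separate the finite-head limit exponentially from its Gaussian approximations.

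Our analysis has several limitations. The polynomial exponents are large, and we have not optimized them. General circuits use one position per gate, and we do not characterize learning without padding. The width required by Proposition~\ref{prop:width} is exponential in the depth. It also remains open which of these functions gradient-based training reaches in polynomial time.

\appendix

\section{Mathematical Tools}

\subsection{Basics}

\begin{fact}[\v{S}id\'ak's inequality \cite{Sid67}]\label{fact:sidak}
For a centered Gaussian vector $(Y_1,\dots,Y_k)$ and $a_1,\dots,a_k\ge0$, we have $\Prob(|Y_i|\le a_i\text{ for all }i)\ge\prod_i\Prob(|Y_i|\le a_i)$.
\end{fact}

\begin{fact}[Cameron--Martin theorem \cite{Bog98}]\label{fact:shift}
Let $\Prob$ be the law of an isonormal process $G$, and let $\mathrm Q$ be the law of $G+\ip\theta\cdot$. Then $d\mathrm Q/d\Prob=\exp(G(\theta)-\|\theta\|^2/2)$. By the Cauchy--Schwarz inequality, every event $\mathcal E$ therefore satisfies $\Prob(\mathcal E)\ge\mathrm Q(\mathcal E)^2e^{-\|\theta\|^2}$.
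\end{fact}

\begin{fact}[\cite{Bha97}]\label{fact:sqrt}
Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|_\op\le\|X-Y\|_\op^{1/2}$.
\end{fact}

\begin{fact}[Gaussian interpolation \cite{Ver18}]\label{fact:interp}
Let $Y,Y'$ be centered Gaussian vectors, and let $q$ be a smooth function with $\sum_{e,e'}|\partial_e\partial_{e'}q|\le B$ everywhere. Then $|\E q(Y)-\E q(Y')|\le\frac B2\|\mathrm{Cov}(Y)-\mathrm{Cov}(Y')\|_{\max}$.
\end{fact}

\begin{fact}[Bernstein's inequality \cite{Ver18}]\label{fact:bern}
Let $(Y_k,Y_k')$, $k\in[n]$, be i.i.d.\ pairs with sub-Gaussian norms at most $B$. Then $|n^{-1}\sum_kY_kY_k'-\E Y_1Y_1'|\le n^{-1/4}$ except with probability $2e^{-c_B\sqrt n}$, where $c_B>0$ depends only on $B$.
\end{fact}

\begin{lemma}\label{lem:lip}
The following bounds hold.
\begin{enumerate}
\item[(i)] $\|\Norm(h)-\Norm(h')\|\le\min\{\epsilon_0^{-1/2},\,2/\|h'\|\}\,\|h-h'\|$.
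\item[(ii)] $\|\Phi(u)-\Phi(u')\|\le\Lambda\|u-u'\|$. The norm $\|\Phi(u)\|$ depends only on $\|u\|$, and it is at most $2\Lambda$ if $\|u\|\le1$.
\item[(iii)] $\|\mathrm{SoftMax}(p)-\mathrm{SoftMax}(p')\|_1\le2\|p-p'\|_{\max}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The derivative of $\Norm$ has operator norm at most $\epsilon_0^{-1/2}$. For the other bound in (i), apply $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$ to $a=(h,\sqrt{\epsilon_0})$ and $b=(h',\sqrt{\epsilon_0})$. Part (ii) follows from the definition of $\Phi$. For (iii), the derivative of the softmax $A$ in a direction $z$ has entries $A_j(z_j-\sum_kA_kz_k)$.
\end{proof}

\subsection{Real Computations by Threshold Circuits}

The next lemma is a variant of the simulation in \cite{MS23}.

\begin{lemma}\label{lem:tc}
Let $B\ge2$ be an integer. Consider a computation graph on $\{0,1\}^d$ with at most $B$ nodes, depth $D\ge1$, and all values in $[-B,B]$. Suppose that each non-input node is a sum or a maximum of earlier nodes, or a $B$-Lipschitz function of at most two earlier nodes. If the output always has absolute value at least $1/B$, then its sign has a threshold circuit of depth $O(D)$ and size $B^{O(D)}$.
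\end{lemma}
\begin{proof}
Round each node to the nearest multiple of $(2B)^{-D-2}$ in $[-B,B]$. Each level multiplies the previous error by at most $2B$, so the sign of the output is preserved. Represent a rounded value $v$ by the bits $1\{v=z\}$, one for each of the $B^{O(D)}$ grid points $z$. Since $v=\sum_zz\,1\{v=z\}$, comparing a sum with a rounding boundary takes one threshold gate with integer coefficients of size $B^{O(D)}$. Comparing a maximum with a boundary takes one OR gate. Each bit of the new node is a conjunction of two such comparisons or their negations. For a function of two nodes, each new bit is an OR of ANDs of old bits.
\end{proof}

\section{Remaining Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:mass}}

Note that $M\ge2$ and $d\le S$. Put $I_0=I\cup\{0\}$, $b_0^t=0$, and
\[
\eta=\frac{\epsilon}{10S},\qquad\tau=\sqrt{2\log(2^{d+2}s^2)},\qquad\delta=\epsilon^{5/4}M^{-c}.
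\]
The constant $c\ge2$ is chosen in Eq.~\eqref{eq:choice}, and the constants $C$ before that point do not depend on it. A centered Gaussian variable exceeds $\tau$ standard deviations in absolute value with probability at most $1/(2^{d+1}s^2)$.

Write $\rho_i^\ell=(\|h_i^\ell\|^2+\epsilon_0)^{1/2}$, so that $u_i^\ell=h_i^\ell/\rho_i^\ell$. The increments of the stream are orthogonal. Hence $1\le\rho_i^\ell\le\rho_*$, where $\rho_*^2=3+L(1+4\Lambda^2)$, and later sublayers never change the inner product of the stream with a vector of $\cH_\ell$. In particular, with $\one=\sum_{j\in I_0}e_j$,
\begin{equation}\label{eq:pos}
\ip{e_j}{h_i^\ell}=1\{i=j\},\qquad\ip{\one}{h_i^\ell}=1\{i\in I_0\}\qquad\text{for all }i,j,\ell.
\end{equation}

\subsubsection{The Reference Computation}

Layer $2t$ with $t\in[D]$ is the \emph{gate layer} for time $t$. Every other layer $\ell$ is a \emph{read layer} for time $\min\{(\ell-1)/2,D\}$. Thus layer $2t-1$ reads time $t-1$ for $t\in[D]$, and layer $L$ reads time $D$.

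Define deterministic vectors $\bar h_i^\ell(x)$ and $\bar u_i^\ell(x)$, $i\in I_0$, by running Definition~\ref{def:limit} with prescribed attention rows in all heads. In the gate layer for time $t$, row $i$ is the point mass at $i$ if $b_i^t=1$. In all other cases it is the point mass at $0$. Induction on $\ell$ gives two properties.
\begin{enumerate}
\item[(R1)] The vector $\bar h_0^\ell$ does not depend on $x$, and $\bar h_i^\ell$ depends on $x$ only through $(b_i^0,\dots,b_i^D)$. Hence, for fixed $\ell$, the tensors $\bar u_i^\ell(x)\otimes\bar u_j^\ell(x)$ take at most $(SR+1)^2\le4S^2R^2$ values.
\item[(R2)] The norm $\|\bar h_i^\ell\|$ depends only on $\ell$, by Lemma~\ref{lem:lip}(ii). Its square starts at $2$, and each attention sublayer increases it by $\|\bar u\|^2\ge2/3$.
\end{enumerate}
Let $\bar\rho_\ell=(\|\bar h_i^\ell\|^2+\epsilon_0)^{1/2}$. Define $\lambda_0=v_1$ and $\lambda_t=\sqrt H\,\bar\rho_{2t-1}\,\iota^{2t,1}(\one-e_0)$ for $t\in[D]$. By Eq.~\eqref{eq:pos}, $\lambda_t$ detects whether a position attended away from $0$ in layer $2t$. Therefore
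\begin{equation}\label{eq:bit}
\ip{\lambda_t}{\bar h_i^\ell}=b_i^t\quad(i\in I_0,\ \ell\ge2t),\qquad\|\lambda_t\|\le M^C.
\end{equation}

Call a layer \emph{accurate} if, for all heads, all inputs and all $i\in I_0$, the actual attention row $i$ is within $5S\delta$ of the prescribed row in $\ell^1$.

\begin{lemma}\label{lem:stable}
There is $\Delta=M^C\delta$ with the following property. If layers $1,\dots,\ell$ are accurate, then $\|h_i^\ell-\bar h_i^\ell\|\le\Delta$ and $\|u_i^\ell-\bar u_i^\ell\|\le\Delta$ for all $x$ and all $i\in I_0$.
\end{lemma}
\begin{proof}
Let $\Delta_k=\max_{x,\,i\in I_0}\|h_i^k-\bar h_i^k\|$, so that $\Delta_0=0$. By (R2), the reference vectors entering either sublayer of layer $k$ have squared norm at least $2k/3$. By Lemma~\ref{lem:lip}(i), normalization there multiplies squared distances by at most $6/k$. If the prescribed row $i$ is the point mass at $j_*\in I_0$, accuracy gives
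\[
\Big\|\sum_jA_{ij}^{k,a}u_j^{k-1}-\bar u_{j_*}^{k-1}\Big\|\le5S\delta+\|u_{j_*}^{k-1}-\bar u_{j_*}^{k-1}\|.
\]
Since the increments are orthogonal, it follows that
\[
\Delta_{k-1/2}^2\le(1+12/k)\Delta_{k-1}^2+50S^2\delta^2,\qquad\Delta_k^2\le(1+6\Lambda^2/k)\Delta_{k-1/2}^2.
\]
Hence $\Delta_\ell^2\le50S^2\delta^2L(eL)^{12+6\Lambda^2}$. Lemma~\ref{lem:lip}(i) gives the bound for $u_i^\ell$.
\end{proof}

\subsubsection{The Shift}

For a read layer $\ell$ with time $t$, define
\begin{align*}
B_\ell&=\rho_*^2\|\lambda_t\|\log(1/\delta)+\tau+\log(s/\delta),\\
\theta^\ell&=\bar\rho_{\ell-1}^{\,2}\;\one\otimes\big(B_\ell\one+\log(1/\delta)\,(\lambda_t-2(\one-e_0))\big),\\
r_j^\ell&=\delta^{-1}\sqrt H\,\bar\rho_{\ell-1}\,\iota^{\ell,1}e_j\qquad(j\in I).
\end{align*}
The vector $r_j^\ell$ will recover the bit of position $j$ from the stream of another position. For the gate layer $\ell=2t$, define
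\begin{align*}
B_\ell&=4\tau+2\log(s/\delta),\qquad\gamma_j=w_{j0}^t\one+\sum_{k\in I}w_{jk}^t\,r_k^{\ell-1}\qquad(j\in I),\\
\theta^\ell&=B_\ell\,\bar\rho_{\ell-1}^{\,2}\Big(\one\otimes e_0+8\sum_{j\in I}\big(\gamma_j-2S(\one-e_j)\big)\otimes e_j\Big).
\end{align*}
Finally, let $\theta^{\rm out}=\bar\rho_L\big(c_0\one+\sum_{j\in I}c_jr_j^L\big)$. All these objects are deterministic.

In a read layer we have $\|\theta^\ell\|+\tau\le M^C\log(1/\delta)$. Since $\delta\log(1/\delta)\le5\delta^{4/5}=5\epsilon M^{-4c/5}$, we can fix $c$, depending only on $\Lambda$ and $\epsilon_0$, so that
\begin{equation}\label{eq:choice}
2S\delta\le\eta,\qquad\Delta\le\eta,\qquad2\Delta(\|\theta^\ell\|+\tau)\le\eta/2\quad\text{for every read layer }\ell.
\end{equation}
Each of the shifts has norm at most $M^C\delta^{-1}\log(1/\delta)\le5M^C\delta^{-6/5}$. With $c$ now fixed, this gives
\begin{equation}\label{eq:cost}
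H\sum_{\ell=1}^L\|\theta^\ell\|^2+\|\theta^{\rm out}\|^2\le M^C\epsilon^{-3}.
\end{equation}

Let $\mathrm Q$ be the law under which $G^{\ell,a}=\xi^{\ell,a}+\ip{\theta^\ell}\cdot$ and $G^{\rm out}=\xi^{\rm out}+\ip{\theta^{\rm out}}\cdot$, where the $\xi$ are independent isonormal processes.

\subsubsection{Induction over the Layers}

We work under $\mathrm Q$. Call a gate layer \emph{good} if it is accurate. Call a read layer $\ell$ with time $t$ \emph{good} if it is accurate and
\begin{equation}\label{eq:read}
\big|\ip{r_j^\ell}{h_i^\ell}-b_j^t\,1\{j\text{ is visible from }i\}\big|\le5\eta\qquad\text{for all }x,\ i\in I_0,\ j\in I.
\end{equation}
Put $q=\frac12(\eta/4)^{4S^2R^2}$. We claim that, conditionally on any realization in which the earlier layers are good, layer $\ell$ is good with probability at least $q^H$.

Under this conditioning, the vectors entering layer $\ell$ are fixed and the heads are independent. It suffices to give an event of probability at least $q$ for each head. We drop the indices $\ell-1$ and $a$. By Lemma~\ref{lem:stable} and Eq.~\eqref{eq:choice},
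\begin{equation}\label{eq:close}
\|u_i\otimes u_j-\bar u_i\otimes\bar u_j\|\le2\Delta,\qquad|\bar\rho/\rho_i-1|\le\Delta\le\eta\le1/10\qquad(i,j\in I_0).
\end{equation}

\paragraph{Read layers}
Consider the event that, for all $x$ and all $i\in I_0$,
\begin{align*}
&|\xi(\bar u_i\otimes\bar u_j)|\le\eta/2\quad\text{and}\quad|\xi(u_i\otimes u_j-\bar u_i\otimes\bar u_j)|\le2\Delta\tau&&(j\in I_0),\\
&|\xi(u_i\otimes u_j)|\le\tau&&(j\notin I_0).
\end{align*}
By (R1), the first family consists of at most $4S^2R^2$ distinct conditions. Each has probability at least $\eta/4$. The other two families together contain at most $2^ds^2$ conditions, each of probability at least $1-1/(2^{d+1}s^2)$. By Fact~\ref{fact:sidak}, the event has probability at least $q$.

Suppose that it holds, and fix $x$ and $i\in I_0$. For $j\in I_0$, Eqs.~\eqref{eq:pos} and~\eqref{eq:bit} give
\[
\ip{\theta^\ell}{\bar u_i\otimes\bar u_j}=B_\ell+\log(1/\delta)\,\big(b_j^t-2\cdot1\{j\ne0\}\big).
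\]
By Eqs.~\eqref{eq:choice} and~\eqref{eq:close}, the score $p_{ij}$ is within $\eta$ of this value. Thus, up to a factor in $[e^{-\eta},e^\eta]$, the number $e^{p_{ij}-B_\ell}$ equals $1$ for $j=0$. For $j\in I$, it equals $\delta$ if $b_j^t=1$ and $\delta^2$ if $b_j^t=0$, up to the same factor. For $j\notin I_0$, we have
\[
p_{ij}\le\rho_*^2\|\lambda_t\|\log(1/\delta)+\tau=B_\ell+\log(\delta/s),
\]
so these positions contribute at most $\delta$ in total. Position $0$ is always visible, and $(S+1)\delta\le\eta$. Hence the sum of $e^{p_{ij}-B_\ell}$ over the visible $j$ lies in $[e^{-\eta},e^\eta(1+\eta)]$.

The attention mass outside position $0$ is therefore at most $e^{2\eta}(S+1)\delta\le\frac52S\delta$, which proves accuracy. For visible $j\in I$, we also obtain $|A_{ij}/\delta-b_j^t|\le3\eta$. By Eq.~\eqref{eq:pos},
\[
\ip{r_j^\ell}{h_i^\ell}=\frac{A_{ij}^{\ell,1}}{\delta}\cdot\frac{\bar\rho}{\rho_j}.
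\]
This is zero if $j$ is not visible. Otherwise it is within $3\eta+\eta(1+3\eta)\le5\eta$ of $b_j^t$. This proves Eq.~\eqref{eq:read}.

\paragraph{Gate layers}
Let $\ell=2t$. With probability at least $1/2\ge q$, we have $|\xi(u_i\otimes u_j)|\le\tau$ for all $x,i,j$. The preceding read layer is good, and $5\eta S\le1/2$. Hence Eq.~\eqref{eq:read} gives
\[
|\ip{\gamma_j}{h_j}-z_j^t|\le1/2,\qquad|\ip{\gamma_j}{h_i}|\le2S\qquad(j\in I,\ i\in I_0).
\]
For $i\in I_0$, Eq.~\eqref{eq:pos} shows that
\[
\ip{\theta^\ell}{u_i\otimes u_j}=B_\ell\,\frac{\bar\rho^{\,2}}{\rho_i\rho_j}\times
\begin{cases}
1&(j=0),\\
8\ip{\gamma_i}{h_i}&(j=i\in I),\\
8(\ip{\gamma_j}{h_i}-2S)&(j\in I,\ j\ne i),\\
0&(j\notin I_0).
\end{cases}
\]
For $j\in I_0$, the ratio $\bar\rho^{\,2}/(\rho_i\rho_j)$ lies in $[0.81,1.21]$. Recall that $|z_i^t|\ge1$. The value at $j=0$ thus lies in $[0.81B_\ell,1.21B_\ell]$. If $b_i^t=1$, the value at $j=i$ is at least $3.24B_\ell$. All remaining values are nonpositive. In every case the prescribed position leads by at least $B_\ell/2$. After the noise is added, it still leads by at least $B_\ell/2-2\tau=\log(s/\delta)$. The other positions receive total mass at most $\delta$, so the layer is accurate. This proves the claim.

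\paragraph{Output}
Suppose that all layers are good, and write $u=u_{s-1}^L$ and $\bar u=\bar u_{s-1}^L$. Every position is visible from $s-1$. By Eq.~\eqref{eq:read},
\[
\ip{\theta^{\rm out}}u=\frac{\bar\rho_L}{\rho_{s-1}^L}\big(g(x)+e(x)\big),\qquad|e(x)|\le5\eta S.
\]
The ratio is within $\eta$ of $1$, and $|g|\le S$. So this value is within $6.5\,\eta S$ of $g(x)$. By Fact~\ref{fact:sidak}, with conditional probability at least $q$ we have $|\xi^{\rm out}(\bar u)|\le\eta/2$ and $|\xi^{\rm out}(u-\bar u)|\le\Delta\tau\le\eta/2$ for all $x$. In that case $|F(x)-g(x)|\le7.5\,\eta S\le\epsilon$ for all $x$.

The event in the theorem therefore has $\mathrm Q$-probability at least $q^{LH+1}\ge\exp(-R^2M^C/\epsilon)$. The processes $G^{\ell,a}$ and $G^{\rm out}$ together form one isonormal process on an orthogonal sum. Fact~\ref{fact:shift} and Eq.~\eqref{eq:cost} complete the proof.\qed

\subsection{Proof of Corollary~\ref{cor:learn}}

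The passage from prior mass to risk is classical \cite{Bar98,McA99}, and we include the argument for completeness.

(a) Apply Theorem~\ref{thm:mass} with $\epsilon=1$ to $g=(1+\log N)f$, which has a layered circuit of size $3S(1+\log N)$ with $R\le2$. On the resulting event, $fF\ge\log N$ everywhere, so the likelihood is at least $(1+1/N)^{-N}\ge e^{-1}$. Hence every data set labeled by $f$ has $Z(\cD)\ge e^{-k}$, where $k=(SLH\log(4s)\log(4N))^C$. This bounds $\cL_N$.

Next, let $\mathrm{err}(F)=\E_{x\sim\mu}\sigma(-f(x)F(x))$. For fixed $F$, the likelihood has expectation $(1-\mathrm{err}(F))^N$ over the data. The expected posterior probability of $\{\mathrm{err}(F)>a\}$ is thus at most $\min\{1,e^{k-Na}\}$. Integrating over $a$ bounds the error probability by $(k+1)/N$.

(b) The function $\log\sigma$ is $1$-Lipschitz. Restricting the evidence to the event of Theorem~\ref{thm:mass} shows that $-\log Z(\cD)$ exceeds the loss of $g$ by at most $N\epsilon+R^2M^C\epsilon^{-3}$. Take $\epsilon=N^{-1/4}$.\qed

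\subsection{The Chain of Gram Matrices}

Fix inputs $x^1,\dots,x^N$, with repetitions allowed. Index their $m=Ns$ tokens by $\alpha=(t,i)$, in lexicographic order. For positive semidefinite $m\times m$ matrices, define
\[
\nu(\Gamma)_{\alpha\beta}=\frac{\Gamma_{\alpha\beta}}{\sqrt{(\Gamma_{\alpha\alpha}+\epsilon_0)(\Gamma_{\beta\beta}+\epsilon_0)}},
\qquad
\kappa(K)_{\alpha\beta}=\E_{Y\sim\mathcal N(0,K)}\,\phi(Y_\alpha)\phi(Y_\beta).
\]
For $P\in\R^{m\times m}$, let $A(P)$ be the block-diagonal stochastic matrix obtained by applying the masked softmax within each input.

The Gram matrix of the stream in Definition~\ref{def:limit} is a Markov chain. It starts at the deterministic Gram matrix $\Gamma^0$ of the embeddings. With $K=\nu(\Gamma)$, its steps are
\begin{align}
\Gamma&\mapsto\Gamma+\frac1H\sum_{a=1}^HA(P^a)KA(P^a)^\top,\qquad P^a=K^{1/2}\Xi^aK^{1/2},\label{eq:att}\\
\Gamma&\mapsto\Gamma+\kappa(K),\label{eq:mlp}\\
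\Gamma&\mapsto\big((K^{1/2}\zeta)_{(t,s-1)}\big)_{t\in[N]}.\label{eq:out}
\end{align}
Here $\Xi^a\in\R^{m\times m}$ and $\zeta\in\R^m$ have fresh i.i.d.\ standard Gaussian entries. Steps $1,\dots,2L$ alternate between \eqref{eq:att} and \eqref{eq:mlp}. Step $2L+1$ is \eqref{eq:out}, and its result has the law of $\mathbf F=(F(x^t))_{t\in[N]}$.

Call $\psi:\R^N\to(0,1]$ a \emph{test function} if $\psi(0)\ge2^{-N}$ and $|\log\psi(z)-\log\psi(z')|\le\|z-z'\|_1$. Every likelihood $\psi(z)=\prod_t\sigma(y^tz_t)$ is a test function.

\begin{lemma}\label{lem:chain}
Let $X_0,\dots,X_{2L}$ be random positive semidefinite $m\times m$ matrices, and let $X_{2L+1}$ be a random vector in $\R^N$. Put $X_0^*=\Gamma^0$. For $k\ge1$, let $X_k^*$ be a random variable whose conditional law given $X_{k-1}$ is that of step $k$ applied to $X_{k-1}$. Let $\epsilon\in(0,1]$, and suppose that
\[
\Prob(\|X_k-X_k^*\|_{\max}>\eta)\le\frac{\epsilon e^{-2N}}{16L}\quad(0\le k\le2L+1),\qquad\text{where }\eta=\Big(\frac{\epsilon}{sHLN}\Big)^{CL}.
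\]
Then every test function satisfies $|\log\E\psi(X_{2L+1})-\log\E\psi(\mathbf F)|\le\epsilon$.
\end{lemma}
\begin{proof}
Put $\epsilon'=\epsilon/(16L)$. Let $V_k(X)$ be the expected final value of $\psi$ when the exact chain is in state $X$ after step $k$. In particular, $V_{2L+1}=\psi$. The outputs are conditionally centered Gaussian with variances at most $1$. Jensen's inequality therefore gives
\begin{equation}\label{eq:floor}
e^{-2N}\le V_k\le1\qquad(k\le2L).
\end{equation}

We first show that $\|X-X'\|_{\max}\le\eta$ implies $V_k(X)\le e^{2\epsilon'}V_k(X')$. For $k=2L+1$, this holds because $N\eta\le\epsilon'$. For $k\le2L$, realize $X$ and $X'$ as the Gram matrices of the columns of their square roots. By Fact~\ref{fact:sqrt}, corresponding columns are within distance $\sqrt{m\eta}$. Run the remaining sublayers of Definition~\ref{def:limit} from both families of vectors, using the same isonormal processes.

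Given the past, the difference between two corresponding scores or outputs is a centered Gaussian. Its standard deviation is at most $C$ times the current maximal distance between the two streams. There are at most $2LHm^2$ such differences. Define $T\ge1$ by $4LHm^2e^{-T^2/2}=\epsilon'e^{-2N}$. Except with probability $\epsilon'e^{-2N}$, all differences are within $T$ standard deviations of zero. By Lemma~\ref{lem:lip}, each sublayer then multiplies the maximal distance by at most $CT$. Corresponding outputs differ by at most $(CT)^{2L+1}\sqrt{m\eta}$, which is at most $\epsilon'/N$ if the constant in $\eta$ is large enough. With Eq.~\eqref{eq:floor}, we obtain
\[
V_k(X)\le e^{\epsilon'}V_k(X')+\epsilon'e^{-2N}\le e^{2\epsilon'}V_k(X').
\]

Now put $a_k=\E V_k(X_k)$ and $a_{-1}=\E\psi(\mathbf F)$. For $0\le k\le2L+1$, we have $\E V_k(X_k^*)=a_{k-1}\ge e^{-2N}$. The hypothesis and the bound just proved give
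\[
e^{-2\epsilon'}(1-\epsilon')\,a_{k-1}\le a_k\le(e^{2\epsilon'}+\epsilon')\,a_{k-1}.
\]
Thus $|\log a_k-\log a_{k-1}|\le4\epsilon'$. Summing over the $2L+2\le4L$ values of $k$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:width}}

In this proof, Gram matrices use the inner product $n^{-1}h^\top h'$. Let $X_k$ be the Gram matrix of the finite-width stream after $k$ sublayers, and let $X_{2L+1}=(F_n(x^t))_{t\in[N]}$. We verify the hypothesis of Lemma~\ref{lem:chain} step by step, conditioning on all earlier weights. We may assume that the earlier steps had error at most $1$, so that the diagonal of $X_{k-1}$ is at most $CL$. Put $K=\nu(X_{k-1})$, which is the Gram matrix of the normalized vectors $u_\alpha$.

The initial matrix $X_0$ is within $n^{-1/4}$ of $\Gamma^0$ by Fact~\ref{fact:bern}. The last step is exact, because the output is conditionally Gaussian with the required covariance.

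Consider an attention step. Since $n\ge m$, the $n\times m$ matrix with columns $u_\alpha/\sqrt n$ equals $OK^{1/2}$ for some $O$ with orthonormal columns, determined by the earlier weights. For each head, $U=\sqrt n\,W^QO$ and $U'=\sqrt n\,W^KO$ are independent standard Gaussian matrices. The score matrix equals
\[
K^{1/2}\Sigma^{1/2}\,\Xi\,K^{1/2},\qquad\Sigma=U^\top U/n,\qquad\Xi=(U^\top U)^{-1/2}U^\top U'.
\]
Conditioning on $U$ shows that $\Xi$ is a standard Gaussian matrix, and these matrices are independent across heads. We use them in Eq.~\eqref{eq:att} to define $X_k^*$.

Suppose that $\|\Sigma-\mathrm{Id}\|_{\max}\le n^{-1/4}$ and $\|\Xi\|_{\max}\le n^{1/8}$. The columns of $K^{1/2}$ have norm at most $1$. Hence the actual scores are within $\|\Sigma-\mathrm{Id}\|_\op\|\Xi\|_\op\le m^2n^{-1/8}$ of the entries of $P^a$. By Fact~\ref{fact:bern}, the value vectors have Gram matrix within $n^{-1/4}$ of $K$. By Lemma~\ref{lem:lip}(iii), their attention averages have Gram matrix within $5m^2n^{-1/8}$ of $A(P^a)KA(P^a)^\top$.

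Now condition on everything in this sublayer except the matrices $W^O$. The increments $o_\alpha$ of the stream have i.i.d.\ centered Gaussian coordinates, whose covariance is the average over the heads of the Gram matrices just considered. Fact~\ref{fact:bern} controls the Gram matrix of the $o_\alpha$. Each cross term $n^{-1}h_\alpha^\top o_\beta$ is a centered Gaussian with variance at most $CL/n$, and we require it to be at most $n^{-1/4}$ in absolute value. Together these bounds give $\|X_k-X_k^*\|_{\max}\le Cm^2n^{-1/8}$.

In a feed-forward step, Fact~\ref{fact:bern} shows that the vectors $\phi(W^1u_\alpha)$ have Gram matrix within $n^{-1/4}$ of $\kappa(K)$. The matrix $W^2$ is then treated in the same way as $W^O$.

A union bound shows that all steps have error at most $Cm^2n^{-1/8}$, except with probability $CLHm^2\exp(-n^{1/4}/(CL))$. For $n\ge(sHLN/\epsilon)^{CL}$ with $C$ large enough, Lemma~\ref{lem:chain} applies and gives the first claim. Every function with values in $[1/2,1]$ that is $\frac12$-Lipschitz for the $\ell^1$ norm is a test function. Taking $x^1,\dots,x^N$ to be all inputs therefore gives convergence in distribution.\qed

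\subsection{Proof of Theorem~\ref{thm:converse}}

A \emph{sequential sampler} consists of a random seed $\omega$, independent of the data, and real functions $\tilde F_t(x^1,\dots,x^t;\omega)$ for $t\in[N]$. Put $\tilde Z_0=1$ and $\tilde Z_t=\E_\omega\prod_{k\le t}\sigma(y^k\tilde F_k)$. The sampler is \emph{faithful} if $|\log\tilde Z_N-\log Z(\cD)|\le0.01$ for every data set with $N$ examples. Its \emph{predictors} are the functions $\tilde F_t(x^1,\dots,x^{t-1},\,\cdot\,;\omega)$ obtained by fixing $t$, the earlier inputs and the seed.

The next lemma combines the chain rule for the evidence with the classical link between weak learning and majority votes \cite{Sch90,GHR92,Fre95}.

\begin{lemma}\label{lem:boost}
If $N=N_*(f)$, every faithful sampler has predictors $g_1,\dots,g_k$ with $k=O(d)$ such that
\[
f(x)\Big(\frac1k\sum_{j=1}^k\sigma(g_j(x))-\frac12\Big)\ge0.05\qquad\text{for all }x.
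\]
\end{lemma}
\begin{proof}
Fix $\mu$. Faithfulness gives $-\frac1N\sum_t\E\log(\tilde Z_t/\tilde Z_{t-1})\le0.51$. By Jensen's inequality, some $t$ satisfies $\E[\tilde Z_t/\tilde Z_{t-1}]\ge e^{-0.51}>0.6$. This ratio is an average of $\sigma(f(x^t)\tilde F_t)$ over $\omega$, under a law that does not depend on $x^t$. Hence some predictor $g$ satisfies $\E_{x\sim\mu}\sigma(f(x)g(x))\ge0.6$.

This holds for every $\mu$. Apply the minimax theorem to the closed convex hull of the vectors $(\sigma(f(x)g(x)))_x\in[0,1]^{2^d}$. It gives a finitely supported distribution on predictors with $\E_g\sigma(f(x)g(x))\ge0.59$ for all $x$. By Hoeffding's inequality and a union bound over $x$, some $k=O(d)$ draws from this distribution have average at least $0.55$ at every $x$. Finally, $\sigma(yz)-\frac12=y(\sigma(z)-\frac12)$ for $y=\pm1$.
\end{proof}

\subsubsection{Part (a)}

Take a width $n=(sHLN)^{CL}$, with $C$ a large integer, for which Proposition~\ref{prop:width} holds with $\epsilon=1/200$. Let $\omega$ consist of the parameters of the network, clipped to $[-n,n]$. Let $\tilde F_t$ be the output of the clipped network on $x^t$. Clipping changes some parameter with probability at most $CLHsn^2e^{-n^2/2}\le e^{-2N}/1000$. Since $Z(\cD)\ge e^{-2N}$ by Eq.~\eqref{eq:floor}, this sampler is faithful.

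Its predictors are Transformers of width $n$ with parameters bounded by $n$. Subtract the largest visible score before each softmax. The expression in parentheses in Lemma~\ref{lem:boost} is then a computation graph of depth $O(L)$, with at most $n^C$ nodes and values bounded by $n^C$. Apart from sums and maxima, it uses affine maps, products, $\phi$, $\sigma$, and the functions
\[
(z+\epsilon_0)^{-1/2}\ \text{on }[0,\infty),\qquad e^z\ \text{on }(-\infty,0],\qquad1/z\ \text{on }[1,\infty).
\]
Each is $n^C$-Lipschitz once its arguments are clipped to their ranges. Lemma~\ref{lem:tc} gives a circuit for $f$ of depth $O(L)$ and size $n^{CL}\le(sHLN)^{CL^2}$.

\subsubsection{Part (b)}

We run the chain \eqref{eq:att}--\eqref{eq:out} with $b$ bits of precision. We use Cholesky factors in place of symmetric square roots, which makes the computation sequential.

The seed consists of the entries of all matrices $\Xi^a$ and of $\zeta$, clipped to $[-b,b]$ and rounded to multiples of $2^{-b}$. We denote the results by $\tilde\Xi^a$ and $\tilde\zeta$. To \emph{store} a positive semidefinite matrix, approximate each entry symmetrically to within $2^{-b}$ by a multiple of $2^{-b}$, and add $2m2^{-b}\,\mathrm{Id}$. The stored matrix is positive definite, and it is within $3m2^{-b}$ of the original in operator norm.

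Start from $X_0=\Gamma^0$. Given $X_{k-1}$, put $K=\nu(X_{k-1})$, and let $\hat K$ be its stored version. Let $E$ be the lower triangular Cholesky factor of $\hat K$, and let $\tilde E$ be a lower triangular entrywise $2^{-b}$-approximation of $E$.
\begin{itemize}
\item In an attention step, evaluate Eq.~\eqref{eq:att} with the scores $\tilde E\tilde\Xi^a\tilde E^\top$ in place of $P^a$, and store the result as $X_k$.
\item In a feed-forward step, store the result of Eq.~\eqref{eq:mlp} as $X_k$.
\item In the last step, output $\tilde F_t=(\tilde E\tilde\zeta)_{(t,s-1)}$ for $t\in[N]$.
\end{itemize}

\paragraph{The sampler is sequential}
The leading $ts\times ts$ block of $\Gamma^0$ depends only on $x^1,\dots,x^t$. The leading block of a Cholesky factor depends only on the leading block of the matrix. Moreover, $\tilde E$ is lower triangular and $A(\cdot)$ is block diagonal. We can therefore compute and round the leading block of each matrix from the leading blocks of its predecessors. So $\tilde F_t$ depends only on $x^1,\dots,x^t$ and the seed.

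\paragraph{The sampler is faithful}
The matrix $O=\hat K^{-1/2}E$ is orthogonal and is determined by $X_{k-1}$. Define $X_k^*$ by the exact step with the standard Gaussian variables $O\Xi^aO^\top$ and $O\zeta$. By Fact~\ref{fact:sqrt}, we have $\|E-K^{1/2}O\|_\op\le(3m2^{-b})^{1/2}$. No seed entry is clipped, except with probability $4LHm^2e^{-b^2/2}$. If none is clipped, Lemma~\ref{lem:lip}(iii) gives $\|X_k-X_k^*\|_{\max}\le(mb)^C2^{-b/2}$ for all $k$. Hence Lemma~\ref{lem:chain} applies with $\epsilon=0.01$ for some integer $b\le(sHLN)^C$.

\paragraph{The predictors have small circuits}
For ReLU, \cite{CS09} gives
\[
\kappa(K)_{\alpha\beta}=\frac{\sqrt{K_{\alpha\alpha}K_{\beta\beta}}}{2\pi}\Big(\sqrt{1-\varrho^2}+\varrho(\pi-\arccos\varrho)\Big),
\qquad\varrho=\frac{K_{\alpha\beta}}{\sqrt{K_{\alpha\alpha}K_{\beta\beta}}}.
\]
The diagonal of each $X_k$ with $k\le2L$ is at least $2$, so the diagonal of $K$ is at least $2/3$. Square roots, arccosines and softmax weights can be computed to polynomially many bits in polynomial time. The matrix $\tilde E$ is obtained by exact rational Gaussian elimination on $\hat K$, followed by square roots of the pivots, which also takes polynomial time. The whole algorithm thus runs in time $(sHLN)^C$. After fixing the seed and the earlier inputs, each predictor has a Boolean circuit of size $(sHLN)^C$. Evaluating the average in Lemma~\ref{lem:boost} to within $0.01$ gives a circuit for $f$ of size $(sHLN)^C$.\qed

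\subsection{Proof of Theorem~\ref{thm:heads}}

Let $\mathrm{Ent}(a)=-a\log a-(1-a)\log(1-a)$. For $a\in(0,1)$, convex duality gives $\log\sigma(z)\le az-\mathrm{Ent}(a)$. Write $y=(y^t)_{t\in[N]}$. If the outputs on the sample have law $\mathcal N(0,\Sigma)$, then
\begin{equation}\label{eq:gp}
\E\prod_t\sigma\big(y^tF(x^t)\big)\le\exp\Big(-N\,\mathrm{Ent}(a)+\frac{a^2}2\,y^\top\Sigma y\Big).
\end{equation}
We also have $\E_J\chi_J(x)\chi_J(x')=1\{x=x'\}$. If $\Sigma$ depends only on the inputs and has entries bounded by $v$, averaging over $J$ and the inputs gives
\begin{equation}\label{eq:orth}
\E\,y^\top\Sigma y\le v(N+N^22^{-d})\le\tfrac54vN.
\end{equation}

\paragraph{Part (b)}
Take $a=1/(2v)$. Concavity gives $\mathrm{Ent}(a)\ge2a\log2$. By Eqs.~\eqref{eq:gp} and~\eqref{eq:orth}, we have $\E_J\cL_N\ge(\log2-\frac5{32})/v>1/(2v)$.

\paragraph{Part (a)}
Put $\mathcal A(K)=\E[A(P)KA(P)^\top]$ with $P=K^{1/2}\Xi K^{1/2}$. Replacing the average over the heads in Eq.~\eqref{eq:att} by $\mathcal A(K)$ gives a deterministic recursion. In both recursions, $\Gamma$ has diagonal at least $2$, so $K$ has diagonal in $[2/3,1]$. We check that $\nu$, $\kappa$ and $\mathcal A$ are $C$-Lipschitz for $\|\cdot\|_{\max}$ on these convex sets of positive semidefinite matrices.

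For $\nu$, this follows by differentiation. An entry of $\kappa(K)$ equals $\E\phi(rY)\phi(r'Y')$, where $Y,Y'$ are standard Gaussians with correlation $\varrho$. The numbers $r,r',\varrho$ are Lipschitz functions of $K$. The expectation is $C$-Lipschitz in $r$ and $r'$. It is $\Lambda^2$-Lipschitz in $\varrho$, since its derivative is $rr'\E\phi'(rY)\phi'(r'Y')$.

For $\mathcal A$, fix $\alpha,\beta$ and a matrix $B$ with $\|B\|_{\max}\le1$, and put $q(P)=(A(P)BA(P)^\top)_{\alpha\beta}$. This is the mean of $B_{jk}$ under the law on visible pairs $(j,k)$ with weights proportional to
\[
\exp\Big(\sum_eP_eT_e(j,k)\Big),\qquad T_e(j,k)=1\{e=(\alpha,j)\}+1\{e=(\beta,k)\}.
\]
Hence $\partial_e\partial_{e'}q$ is the mean of the product of the centered versions of $B_{jk}$, $T_e$ and $T_{e'}$. Since $\sum_eT_e=2$, we get $\sum_{e,e'}|\partial_e\partial_{e'}q|\le2\cdot4^2=32$. The covariance of $P$ is $K\otimes K$, which is a $2$-Lipschitz function of $K$. By Fact~\ref{fact:interp} and the linearity of $q$ in $B$, the map $\mathcal A$ is $33$-Lipschitz.

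Given the past, the $H$ summands in Eq.~\eqref{eq:att} are i.i.d.\ with entries in $[-1,1]$. By Hoeffding's inequality, all $L$ averages are within $\eta$ of their conditional means, except with probability $2Lm^2e^{-H\eta^2/2}$. Let $\Sigma$ be the conditional covariance of the $N$ outputs, and let $\bar\Sigma$ be its counterpart in the deterministic recursion. Outside the exceptional event, the Lipschitz bounds give $\|\Sigma-\bar\Sigma\|_{\max}\le C^L\eta$. Choose $\eta$ so that this bound equals $1/(16N)$. If the constant in the assumption on $H$ is large enough, the exceptional event has probability at most $2^{-N}/100$.

Applying Eq.~\eqref{eq:gp} conditionally with $a=1/2$, and using $y^\top\bar\Sigma y\ge0$, we obtain
\[
Z(\cD)\le2^{-N}\exp\Big(\frac{y^\top\bar\Sigma y}8+\frac N{128}\Big)+\frac{2^{-N}}{100}
\le2^{-N}\exp\Big(\frac{y^\top\bar\Sigma y}8+\frac N{128}+\frac1{100}\Big).
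\]
The matrix $\bar\Sigma$ depends only on the inputs and has entries bounded by $1$. By Eq.~\eqref{eq:orth},
\[
\E_J\cL_N(\chi_J,\mu)\ge\log2-\frac5{32}-\frac1{128}-\frac1{100}>\frac12,
\]
which completes the proof.\qed

\end{document}
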